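\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Exact null-controllability of the heat equation by one scalar force
through a dynamic actuator: the limit is dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A heat equation in a smooth bounded domain, or on a compact connected
manifold, is driven from a non-dense open subset by the output of a linear
time-invariant system with one scalar input. It is proved that this system and
its connection to the heat equation can be chosen so that the heat component is
exactly null-controllable in some time if and only if the dimension is at most
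three. In dimensions one and two any time is possible. In dimension three
arbitrarily small times are possible exactly when the eigenvalues satisfy an
explicit non-clustering condition, which holds for a ball and fails for the
sphere $S^3$.
\end{abstract}

\noindent\textbf{Keywords:} interconnected systems, scalar control,
null-controllability, M\"untz condition, spectral inequality.

\section{Introduction and problem statement}

A distributed process is often driven through a device that has its own
dynamics. Such a device is usually regarded as an obstacle to control. This
paper determines how much it can help when only one scalar force is available.

Let $X,U,Z$ be complex separable Hilbert spaces. A \emph{plant}
\begin{equation}
\dot x(t)=-Ax(t)+Bv(t),\qquad x(0)=x^0\in X,  \label{plant}
\end{equation}
receives its input $v(t)\in U$ from an \emph{actuator with $p$ forces}
\begin{equation}
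\dot z(t)=A_2z(t)+B_2u(t),\qquad z(0)=z^0\in Z,\qquad v(t)=\mathcal Cz(t).
\label{act}
\end{equation}
Here $u(t)\in\mathbb C^p$, the operator $A$ is self-adjoint with eigenvalues
$\lambda_n\to+\infty$, and $A_2$ generates an arbitrary $C_0$-semigroup. We
call $\mathcal C$ the \emph{link}. The aim is to obtain $x(T)=0$. Nothing is
required of $z(T)$, and the link is switched off at time $T$.

Shklyar \cite{Sh} studied this problem for $p=1$ and a link of rank one, with a
one-dimensional heat equation driven by a string as the example. He also
pointed out that in practice the two equations are often given while the
connection remains to be chosen. With a link of finite rank, however, the plant
has finitely many lumped controls. Null-controllability then requires the
M\"untz condition $\sum(1+\lambda_n)^{-1}<\infty$, which fails for the heat
equation in every dimension $d\ge2$; see \cite{FR} and \cite[Chapter IV]{AI}.
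The wave--heat and heat--wave cascades analysed recently in \cite{LPT,DLM} are
one-dimensional too. Scalar controls with moving support, as in \cite{Kh}, are
a different matter, since the resulting system is not autonomous. For
autonomous systems the closest result known to us is due to L\'opez-Montero
\cite{LM}. He constructs an input whose single trajectory spans a dense subspace,
for an approximately controllable analytic plant. Taking that input as the
impulse response of an actuator gives approximate controllability by one force.

We ask which plants can be made \emph{exactly} null-controllable when the
actuator and the link may be chosen freely. Consider the heat equation on a
smooth compact connected manifold of dimension $d$, with Dirichlet condition if
there is a boundary. Let the input act on a nonempty open set that is not
dense. The answer, given in Theorem \ref{Theat}, is as follows.

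\begin{itemize}
\item If $d\le2$, one force suffices in any time.
\item If $d=3$, one force suffices in some finite time. Arbitrarily small times
are possible if and only if, for every $\eta>0$, only $o(\mu)$ eigenvalues lie
within $e^{-\eta\mu}$ of $\mu$ as $\mu\to\infty$.
\item If $d\ge4$, no actuator with finitely many forces suffices in any time.
\end{itemize}

In the positive cases the actuator can be a one-dimensional transport equation,
or the string of \cite{Sh} started from rest. The link is constructed for the
given plant. Behind these statements is an abstract criterion (Theorem
\ref{Tcrit}). Under the three assumptions of Section 2, the M\"untz condition
is replaced by $N(\lambda)=O(\lambda^2/\log\lambda)$, where $N$ is the
eigenvalue counting function.

Three known ideas enter the construction. Lemma \ref{Lent} adapts the dyadic
iteration of Lebeau and Robbiano \cite{LR}. Entire functions of $\partial_t$
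are applied to Gevrey functions as in the flatness method \cite{MRR}. Different
directions receive disjoint sets of frequencies, as in \cite{LM}, although our
sets must also allow stable interpolation. That close eigenvalues can force a
positive control time is known for parabolic systems with direct control
\cite{ABGT}. Our necessary conditions rest on a determinant estimate (Lemma
\ref{Ldet}) that uses no spectral information about the actuator.

\section{Basic assumptions and definitions}

Throughout, $X$ is infinite-dimensional, $B:U\to X$ is bounded, and $A\ge0$ is
self-adjoint with compact resolvent. Let $(e_n)$ be an orthonormal basis with
$Ae_n=\lambda_ne_n$ and $\lambda_1\le\lambda_2\le\dots$. Put
\[
E_\lambda=\operatorname{span}\{e_n:\lambda_n\le\lambda\},\qquad
N(\lambda)=\dim E_\lambda .
\]
Each result states which of the following assumptions it uses.

\begin{enumerate}
\item[(A1)] There is $C_0$ such that
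$\|\phi\|\le C_0e^{C_0\sqrt\lambda}\|B^*\phi\|$ for all $\lambda\ge0$ and
$\phi\in E_\lambda$.

\item[(A2)] $N(\lambda+1)-N(\lambda)=O(\lambda)$ as $\lambda\to\infty$.

\item[(A3)] There are a bounded operator $D$ from $X$ to a Hilbert space $H$ and
constants $C_0,\gamma>0$ such that
$\|\phi\|\le C_0e^{C_0\sqrt\lambda}\|D\phi\|$ for all $\lambda\ge0$ and
$\phi\in E_\lambda$, and
\begin{equation}
\|D(s+A)^{-1}B\|\le C_0e^{-\gamma\sqrt{|s|}},\qquad \re s\ge1.  \label{far}
\end{equation}
\end{enumerate}

For the heat equation, $D$ will be the restriction to an open set at a positive
distance from the control region.

The actuators that we construct have $p=1$ and bounded $B_2$ and $\mathcal C$.
In the negative results, (\ref{act}) may be any well-posed linear system, so
boundary control, boundary output and feedthrough are allowed. We use only the
following property \cite{We}. If $z^0=0$, the Laplace transforms satisfy
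$\hat v(s)=G(s)\hat u(s)$, where $G(s):\mathbb C^p\to U$ is bounded and
holomorphic in some right half-plane.

\begin{definition}
System (\ref{plant})--(\ref{act}) is \emph{exactly null-controllable on
$[0,T]$} if for all $x^0\in X$ and $z^0\in Z$ some $u\in L^2(0,T;\mathbb C^p)$
gives $x(T)=0$. It is \emph{null-controllable from rest on $[0,T]$} if this
holds for all $x^0\in X$ and for $z^0=0$.
\end{definition}

The first of these notions is the one used in \cite{Sh}.

\begin{definition}
A \emph{delay line} of length $\ell$ is an actuator with $Z=L^2(0,\ell)$ of the form
\begin{equation}
z_t+z_r=u(t)\quad(0<r<\ell),\qquad z(t,0)=0,\qquad
v(t)=\int_0^\ell z(t,r)c(r)\,dr,  \label{line}
\end{equation}
where $u$ is scalar and $c\in C_c^\infty((0,\ell);U)$.
\end{definition}

\begin{definition}
The \emph{cluster function} of $A$ is
\[
\chi(\eta)=\limsup_{\mu\to\infty}\frac1\mu\,
\#\{n:|\lambda_n-\mu|\le e^{-\eta\mu}\},\qquad\eta>0 .
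\]
\end{definition}

Two spectral conditions will be used:
\begin{gather}
N(\lambda)=O(\lambda^2/\log\lambda);  \label{big}\\
N(\lambda)=o(\lambda^2/\log\lambda)\quad\text{and}\quad
\chi(\eta)=0\ \text{ for all }\eta>0.  \label{small}
\end{gather}

Multiplying $x,v,u$ by $e^{-\alpha t}$, with $\alpha>0$, replaces $A$ by
$A+\alpha$ and $G(s)$ by $G(s+\alpha)$. The new cluster function $\chi_\alpha$
satisfies $\chi(\eta')\le\chi_\alpha(\eta)\le\chi(\eta)$ for $\eta'>\eta$. This
\emph{shift} therefore preserves (A1)--(A3), conditions (\ref{big}) and
(\ref{small}), and the number $\sup_{\eta>T}\chi(\eta)$.

For a Hilbert space $H$ and $R>0$, let $\mathcal E_R(H)$ be the Banach space of
entire functions $h:\mathbb C\to H$ with
\[
\|h\|_R=\sup_{s\in\mathbb C}e^{-R\sqrt{|s|}}\|h(s)\|<\infty .
\]
The letter $C$ denotes constants that may change from line to line.

\section{Controllability of interconnected equations by scalar forces}

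The construction has three ingredients. The first is a supply of inputs that
excite a prescribed finite group of modes and no others. The second is a
splitting of the spectrum into such groups. The third gives each group its own
set of time frequencies, so that a single scalar signal can address all the
groups independently.

\subsection{Inputs given by entire functions}

\begin{lemma}\label{Lent}
Assume (A1) and $A\ge1$. There is $R_0>0$ such that for every $x\in X$ some
$V\in\mathcal E_{R_0}(U)$ satisfies $\|V\|_{R_0}\le\|x\|$ and
\begin{equation}
(BV(-\lambda_k),e_k)=(x,e_k),\qquad k=1,2,\dots  \label{interp}
\end{equation}
\end{lemma}

\begin{proof}
The even entire function $\psi(\zeta)=8\zeta^{-2}\sin^4\zeta$ satisfies
$\psi\ge1$ on $[1,2]$ and $0\le\psi\le e^{-1}$ on $[5,\infty)$. On $\mathbb C$
we have $|\psi(\zeta)|\le8|\zeta|^2e^{4|\zeta|}\le e^{11|\zeta|-1}$. Let $\mu$
run over $1,2,4,\dots$, and fix an integer $k_0$ so large that
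\[
(1+\|B\|)\sum_\mu C_0e^{(5C_0-k_0)\mu}\le\tfrac12 .
\]
Put $R_0=11k_0$ and $f_\mu(\lambda)=\psi(\sqrt\lambda/\mu)^{k_0\mu}$. Then
$f_\mu$ is entire and $\|f_\mu\|_{R_0}\le e^{-k_0\mu}$. Moreover $f_\mu\ge1$ on
$[\mu^2,4\mu^2]$ and $|f_\mu|\le e^{-k_0\mu}$ on $[25\mu^2,\infty)$.

Let $x_\mu$ be the spectral component of $x$ in $[\mu^2,4\mu^2)$, and let
$P_\mu$ be the orthogonal projection onto $E_{25\mu^2}$. By (A1), the map
$P_\mu B:U\to E_{25\mu^2}$ has a right inverse of norm at most
$C_0e^{5C_0\mu}$. Hence there is $v_\mu\in U$ with
\[
P_\mu f_\mu(A)Bv_\mu=x_\mu,\qquad \|v_\mu\|\le C_0e^{5C_0\mu}\|x\|.
\]
It follows that $\|x_\mu-f_\mu(A)Bv_\mu\|\le e^{-k_0\mu}\|B\|\|v_\mu\|$. Put
\[
V^0(s)=\sum_\mu f_\mu(-s)v_\mu,\qquad
x'=\sum_\mu\bigl(x_\mu-f_\mu(A)Bv_\mu\bigr).
\]
Then $\|V^0\|_{R_0}\le\|x\|/2$ and $\|x'\|\le\|x\|/2$, and $V^0$ satisfies
(\ref{interp}) with $x-x'$ in place of $x$. Repeat the construction for $x'$,
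and so on, and add the resulting functions.
\end{proof}

Let $\Lambda\in\{1,2,4,\dots\}$. A \emph{group} in the block
$\{n:\Lambda\le\lambda_n<2\Lambda\}$ is a nonempty subset $I$ whose eigenvalues
are pairwise distinct. With $q=\#I$, put
\begin{equation}
\pi_I(s)=(8\Lambda q^3)^{-q}\prod_{k\in I}(s+\lambda_k),\qquad
\beta_n=\pi_I'(-\lambda_n)\ne0\quad(n\in I).  \label{beta}
\end{equation}
Let $V_I$ be given by Lemma \ref{Lent} for $x=\sum_{n\in I}e_n$. Define
\[
h_I(s)=\pi_I(s)V_I(s),\qquad
g_{I,k}(s)=\frac{(Bh_I(s),e_k)}{s+\lambda_k},\qquad R=R_0+1 .
\]
Since $|s|+2\Lambda\le8\Lambda q^2e^{\sqrt{|s|}/q}$ and
$\|V_I\|_{R_0}\le\sqrt q$, we have $\|h_I\|_R\le1$. The factor $s+\lambda_k$
divides $\pi_I(s)$ if $k\in I$. By (\ref{interp}), it divides $(BV_I(s),e_k)$
if $k\notin I$. Therefore $g_{I,k}\in\mathcal E_R(\mathbb C)$, and
\begin{equation}
g_{I,k}(-\lambda_n)=\beta_n\delta_{nk},\qquad n\in I,\quad k=1,2,\dots
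\label{select}
\end{equation}

\subsection{Splitting of the spectrum}

\begin{lemma}\label{Lsplit}
Assume (A2) and $A\ge1$. The indices can be partitioned into groups
$I_1,I_2,\dots$ as follows, where $m(n)$ is defined by $n\in I_{m(n)}$.
\begin{enumerate}
\item Under (\ref{big}), there is a partition with $m(n)=O(\lambda_n)$ and
$\log^+|\beta_n|^{-1}=O(\lambda_n)$.
\item Under (\ref{small}), for every $\kappa>0$ there is a partition with
$m(n)\le2\kappa\lambda_n+o(\lambda_n)$ and $\log^+|\beta_n|^{-1}=o(\lambda_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split each block with $\Lambda\ge\Lambda_0$ into residue classes modulo
$M=\lceil\kappa\Lambda\rceil$. Split the earlier blocks into singletons. Number
the nonempty sets block after block. Then
$m(n)\le2\kappa\lambda_n+o(\lambda_n)$, and each set has
$q\le1+N(2\Lambda)/(\kappa\Lambda)$ elements. Thus $q\log(8\Lambda q^3)$ is
$O(\Lambda)$ under (\ref{big}) and $o(\Lambda)$ under (\ref{small}). It remains
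to bound $\prod_{k\in I,\,k\ne n}|\lambda_k-\lambda_n|$ from below. Note that
$[\lambda_k,\lambda_{k+M}]$ contains more than $\kappa\Lambda$ eigenvalues.

\textbf{1.} By (A2), if $\kappa$ is large enough, then
$\lambda_{k+M}-\lambda_k>1$ throughout every block. The product is then at least $1$.

\textbf{2.} Let $\kappa,\eta>0$. Since $\chi(\eta)=0$, we have
$\lambda_{k+M}-\lambda_k>e^{-2\eta\Lambda}$ in all sufficiently late blocks.
Choose $\Lambda_0$ by applying this with $\eta=1$, so that all our sets are
groups. By (A2), at most $C/\kappa$ factors of the product are smaller than
$1$, where $C$ does not depend on $\eta$. So for every $\eta>0$ the product is
eventually at least $e^{-2C\eta\Lambda/\kappa}$.
\end{proof}

\subsection{Disjoint sets of frequencies}

The essential feature of the next lemma is that the exponent in (\ref{weights})
is linear in $m$.

\begin{lemma}\label{Lsamp}
Let $\tau,R_1>0$. There are a constant $L>0$, pairwise disjoint sets
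$J_1,J_2,\ldots\subset\frac{2\pi}\tau\mathbb Z$, and numbers $w_\xi(\lambda)$
such that, for all $m\ge1$ and $\lambda\ge0$,
\begin{equation}
|w_\xi(\lambda)|\le L\exp\bigl(Lm+L\sqrt\lambda-R_1\sqrt{|\xi|}\bigr),
\qquad\xi\in J_m,  \label{weights}
\end{equation}
and every polynomial $g$ satisfies
\begin{equation}
g(-\lambda)=\sum_{\xi\in J_m}w_\xi(\lambda)g(i\xi).  \label{lagr}
\end{equation}
\end{lemma}

\begin{proof}
Put $a=2\pi/\tau$, and take an integer $Q$ with $\nu:=\sqrt{Q/a}\ge R_1$. For a
given $m$ let $j_0=Qm$ and
\[
\xi_j=a\bigl(\lfloor j^2/Q\rfloor+m\bigr)\quad(j\ge j_0),\qquad
J_m=\{\pm\xi_j:j\ge j_0\}.
\]
For $j\ge j_0$ we have $\lfloor(j+1)^2/Q\rfloor-\lfloor j^2/Q\rfloor\ge2m$. So
$\xi_j/a$ lies strictly between these two integers, and it determines both $j$
and $m$. The sets $J_m$ are therefore disjoint.

Put $r_j=\nu\sqrt{\xi_j}$ for $j\ge j_0$, and $r_j=j$ for $1\le j<j_0$. Then
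$j^2\le r_j^2\le j^2+j$, so $j\le r_j\le j+\frac12$. For $k\ge j_0$ this gives
\begin{align*}
\prod_{j\ne k}\Bigl(1+\frac{r_k^2}{r_j^2}\Bigr)
&\ge\frac12\prod_{j\ge2}\Bigl(1+\frac{k^2}{j^2}\Bigr)
=\frac{\sinh\pi k}{2\pi k(1+k^2)},\\
\prod_{j<k}\Bigl(\frac{r_k^2}{r_j^2}-1\Bigr)
&\ge\prod_{j<k}\frac{2(k-j-\frac12)}{j+\frac12}=\frac{2^{k-1}}{2k-1},\\
\prod_{j>k}\Bigl(1-\frac{r_k^2}{r_j^2}\Bigr)
&\ge\frac1{2k+2}\prod_{j>k+1}\Bigl(1-\frac{(k+1)^2}{j^2}\Bigr)
\ge\frac{4^{-k-1}}{2k+2}.
\end{align*}
In the last line we used $\prod_{j>n}(1-n^2/j^2)=\binom{2n}{n}^{-1}$. Since
$\pi-\log2>2$, the product of the three left sides is at least $e^{2k}/C$. Also
\[
\prod_{j<j_0}\Bigl|1-\frac{r_k^4}{r_j^4}\Bigr|
\le\Bigl(\frac{r_k^{j_0-1}}{(j_0-1)!}\Bigr)^4\le8^{4j_0}e^{r_k/2}.
\]
Dividing, we obtain, with an absolute constant $C$,
\begin{equation}
\Pi_k:=\prod_{j\ge j_0,\ j\ne k}\Bigl|1-\frac{\xi_k^2}{\xi_j^2}\Bigr|
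\ge C^{-1}8^{-4Qm}e^{r_k}\ge C^{-1}8^{-4Qm}e^{R_1\sqrt{\xi_k}}.  \label{Pi}
\end{equation}

Now apply Lagrange interpolation at the nodes $\pm i\xi_j$, $j_0\le j\le n$. The
weight of the node $i\xi$, where $\xi=\pm\xi_k$, at the point $-\lambda$ is
\[
\frac{i\xi-\lambda}{2i\xi}\prod_{j_0\le j\le n,\ j\ne k}
\frac{1+\lambda^2/\xi_j^2}{1-\xi_k^2/\xi_j^2}.
\]
For every $n\ge k$ its modulus is at most
\[
\Pi_k^{-1}\prod_{j\ge1}\bigl(1+\nu^2\lambda/j^2\bigr)^2
\le\Pi_k^{-1}e^{2\pi\nu\sqrt\lambda}.
\]
Let $w_\xi(\lambda)$ be the limit of this weight as $n\to\infty$. Then
(\ref{weights}) follows from (\ref{Pi}), and (\ref{lagr}) follows by dominated
convergence.
\end{proof}

\subsection{Sufficient conditions}

Suppose that an actuator with one force has impulse response $K$, so that
$v=K*u$ when $z^0=0$. Then
\begin{equation}
x(T)=e^{-TA}x^0+\int_0^Tu(T-t)Y_K(t)\,dt,\qquad
Y_K(t)=\int_0^te^{-(t-r)A}BK(r)\,dr.  \label{resp}
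\end{equation}

\begin{lemma}\label{Lker}
Assume (A1), (A2) and (\ref{big}), and let $\ell>0$. There are $T_0\ge\ell$ and
$K\in C_c^\infty((0,\ell);U)$ such that $Y_K$ vanishes outside $(0,\ell)$ and
\begin{equation}
e^{-T_0A}X\subset\Bigl\{\int_0^\ell\varphi(t)Y_K(t)\,dt:\
\varphi\in L^\infty(0,\ell)\Bigr\}.  \label{incl}
\end{equation}
Under (\ref{small}) one can take $T_0=\ell$.
\end{lemma}

\begin{proof}
A shift multiplies $K$ and $Y_K$ by $e^{-\alpha t}$ and changes neither side of
(\ref{incl}). So we may assume $A\ge1$. Put $\tau=\ell/3$ and $\rho=2eR$, and
apply Lemma \ref{Lsamp} with $R_1=3\rho$. This fixes $L$. Then take the groups
$I_m$ from Lemma \ref{Lsplit}, with $\kappa=\ell/(4L)$ in case (\ref{small}).
Write $h_m=h_{I_m}$ and $g_{m,k}=g_{I_m,k}$.

\textbf{1. The kernel.} Let $h(s)=\sum h^{[j]}s^j$ belong to $\mathcal E_R(H)$.
Cauchy's inequality on $|s|=(2j/R)^2$ gives
\begin{equation}
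\|h^{[j]}\|\le\|h\|_R\,4^{-j}\rho^{2j}/(2j)!\,.  \label{cauchy}
\end{equation}
In particular $\sum_j\|h^{[j]}\||\xi|^j\le\|h\|_Re^{\rho\sqrt{|\xi|}}$. By
(\ref{weights}) and Fubini's theorem, (\ref{lagr}) therefore holds for all
$g\in\mathcal E_R(\mathbb C)$.

Choose $\theta\in C_c^\infty(0,\ell)$ of Gevrey order $3/2$, equal to $1$ near
$[\tau,2\tau]$. Put $\theta_\xi(t)=\theta(t)e^{i\xi t}$. We have
\[
|\theta^{(l)}|\le C(2l)!\,\rho^{-2l},\qquad
|\xi|^l\le(2l)!\,\rho^{-2l}e^{\rho\sqrt{|\xi|}},\qquad
\binom jl\le\binom{2j}{2l}.
\]
Leibniz's formula gives
$|\theta_\xi^{(j)}|\le C(j+1)(2j)!\,\rho^{-2j}e^{\rho\sqrt{|\xi|}}$. By
(\ref{cauchy}), the series $h(\partial_t)\theta_\xi=\sum_jh^{[j]}\theta_\xi^{(j)}$
converges uniformly with all its derivatives, and
\begin{equation}
\sup_t\|\partial_t^l\,h(\partial_t)\theta_\xi\|\le
C_l\|h\|_R\,e^{\rho\sqrt{|\xi|}},\qquad l\ge0.  \label{gev}
\end{equation}
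On $[\tau,2\tau]$ its sum is $h(i\xi)e^{i\xi t}$. Define
\[
K=\sum_{m\ge1}\sum_{\xi\in J_m}e^{-2\rho\sqrt{|\xi|}}\,h_m(\partial_t)\theta_\xi .
\]
The sets $J_m$ are disjoint subsets of a lattice, and $\|h_m\|_R\le1$. By
(\ref{gev}), the series converges absolutely in every $C^l$ norm. Thus
$K\in C_c^\infty((0,\ell);U)$.

\textbf{2. The response.} The function $y=g_{m,k}(\partial_t)\theta_\xi$ solves
\[
y'+\lambda_ky=(Bh_m(\partial_t)\theta_\xi,e_k),\qquad y(0)=0 .
\]
So it is the $k$th coordinate of the response to the input
$h_m(\partial_t)\theta_\xi$. The map $K\mapsto Y_K$ is bounded in the supremum
norm. Hence $Y_K$ vanishes outside the support of $\theta$, and
\[
(Y_K(t),e_k)=\sum_{m\ge1}\sum_{\xi\in J_m}e^{-2\rho\sqrt{|\xi|}}
g_{m,k}(i\xi)e^{i\xi t},\qquad\tau\le t\le2\tau,
\]
with absolute and uniform convergence.

\textbf{3. The controls.} For $n\in I_m$ put
\[
\varphi_n(t)=\frac1\tau\,\mathbf 1_{[\tau,2\tau]}(t)\sum_{\xi\in J_m}
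w_\xi(\lambda_n)e^{2\rho\sqrt{|\xi|}}e^{-i\xi t}.
\]
By (\ref{weights}), $\|\varphi_n\|_\infty\le Ce^{Lm(n)+L\sqrt{\lambda_n}}$.
Orthogonality of the exponentials, (\ref{lagr}) and (\ref{select}) give
\[
\int_0^\ell\varphi_n(t)(Y_K(t),e_k)\,dt
=\sum_{\xi\in J_m}w_\xi(\lambda_n)g_{m,k}(i\xi)
=g_{m,k}(-\lambda_n)=\beta_n\delta_{nk}.
\]
Thus $\int\varphi_nY_K=\beta_ne_n$. By (\ref{big}),
$\sum e^{-\varepsilon\lambda_n}<\infty$ for every $\varepsilon>0$. Lemma
\ref{Lsplit} then shows that
\[
\sum_n|\beta_n|^{-1}\exp\bigl(Lm(n)+L\sqrt{\lambda_n}-T_0\lambda_n\bigr)<\infty
\]
for large $T_0$. In case (\ref{small}) this holds for $T_0=\ell$, because
$2\kappa L=\ell/2$. For any $x\in X$ the series
$\varphi=\sum_n(x,e_n)e^{-T_0\lambda_n}\beta_n^{-1}\varphi_n$ therefore converges
uniformly, and $\int\varphi Y_K=e^{-T_0A}x$.
\end{proof}

\begin{theorem}\label{Tsuf}
Assume (A1) and (A2).
\begin{enumerate}
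\item If (\ref{big}) holds, there are a delay line and a time $T$ such that
system (\ref{plant}), (\ref{line}) is exactly null-controllable on $[0,T]$.
\item If (\ref{small}) holds, such a delay line exists for every $T>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $K$ from Lemma \ref{Lker} and put $c=-K'$. The impulse response of
(\ref{line}) is $\int_t^\infty c(r)\,dr=K(t)$. Use $u=0$ on $[0,\ell]$. Then
$z(\ell)=0$, whatever $z^0$ is. By (\ref{resp}) and (\ref{incl}), the state
$x(\ell)$ can be steered to zero in the further time $T_0$. So $T=\ell+T_0$
works. Under (\ref{small}) this time is $2\ell$, and $\ell$ is arbitrary.
\end{proof}

\begin{remark}
By duality, (\ref{incl}) implies that the family
$\{e^{T_0\lambda_n}(Y_K(\cdot),e_n)\}$ is strongly minimal in $L^2(0,\ell)$, in
the terminology of \cite{Sh}. The exponentials $e^{-\lambda_nt}$ themselves
need not be minimal, or even distinct.
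\end{remark}

\subsection{Necessary conditions}

A smooth function is \emph{flat} at a point if it vanishes there with all its
derivatives. The singular values of an operator $W$ are denoted by
$\sigma_1(W)\ge\sigma_2(W)\ge\dots$, and are zero beyond its rank. Controls are
extended by zero outside $[0,T]$.

\begin{lemma}\label{Ldet}
Let $E$ be a finite-dimensional Hilbert space. Let $f(t):\mathbb C^p\to E$ be
smooth in $t\in\mathbb R$ and zero for $t\le0$, with
\[
\sup_t\|f^{(j)}(t)\|\le(2j)!\,\gamma_1^{-2j},\qquad j\ge0.
\]
Let $\phi\mapsto u_\phi$ be a linear map from $E$ to $L^1(0,T;\mathbb C^p)$ of
norm at most $1$. Suppose that $f*u_\phi$ is flat at $T$ for every $\phi$. Then
the operators
\begin{equation}
W(s)\phi=\int_0^Te^{s(T-t)}(f*u_\phi)(t)\,dt  \label{W}
\end{equation}
satisfy
\[
\sigma_m(W(s))\le C\exp\Bigl(-\frac{\gamma_1^2m}{131\,pT}\Bigr),
\qquad\re s\le1,\quad m\ge1,
\]
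where $C$ depends only on $p$, $T$ and $\gamma_1$.
\end{lemma}

\begin{proof}
Since $f*u_\phi$ is flat at $0$ and at $T$, integration by parts gives
$|\xi|^j\|W(i\xi)\|\le T(2j)!\,\gamma_1^{-2j}$ for real $\xi$. Multiply by
$(\gamma_1/2)^{2j}/(2j)!$ and sum over $j$. This yields
\begin{equation}
\|W(i\xi)\|\le3Te^{-\gamma_1\sqrt{|\xi|}/2}.  \label{axis}
\end{equation}

Fix $m\le\dim E$ and $s_0$ with $\re s_0\le1$. Choose isometries
$P_1,P_2:\mathbb C^m\to E$ for which the function $F(s)=\det(P_1^*W(s)P_2)$
satisfies $|F(s_0)|\ge\sigma_m(W(s_0))^m$. Each matrix entry has the form
$\int e^{sr}a(r)\,dr$, with $a\in C^\infty(\mathbb R)$ supported in $[0,T]$. Hence
\[
F(s)=\int e^{sr}\delta(r)\,dr,\qquad\delta\in C^\infty(\mathbb R),\qquad
\operatorname{supp}\delta\subset[0,mT].
\]

We claim that in fact $\operatorname{supp}\delta\subset[0,pT]$. For $\re s\ge1$,
\[
W(s)\phi=e^{sT}\hat f(s)\hat u_\phi(s)-\int_T^\infty e^{s(T-t)}(f*u_\phi)(t)\,dt .
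\]
The first operator on the right has rank at most $p$ and norm at most
$e^{T\re s}$. The second has norm at most $1$. So at most $p$ singular values
of $W(s)$ exceed $1$, and $|F(s)|\le2^pe^{pT\re s}$. For $\re s\le1$ the
function $F$ is bounded. The Paley--Wiener--Schwartz theorem proves the claim.

Put $b=m\gamma_1/2$. By (\ref{axis}), $|F(i\xi)|\le(3T)^me^{-b\sqrt{|\xi|}}$.
Fourier inversion and the identity
\begin{equation}
\int_0^\infty\xi^je^{-b\sqrt\xi}\,d\xi=2(2j+1)!\,b^{-2j-2}  \label{gam}
\end{equation}
give $|\delta^{(j)}|\le(3T)^m(2j+1)!\,b^{-2j-2}$. The function $\delta$ is flat
at $0$, and $(2j+1)!/j!\le(12j)^j$. So Taylor's formula on $[0,pT]$ gives
\[
|\delta(r)|\le(3T)^mb^{-2}\bigl(12jpT/b^2\bigr)^j,\qquad j\ge0 .
\]
Take $j=\lfloor b^2/(12epT)\rfloor$. Then
\[
\sigma_m(W(s_0))^m\le|F(s_0)|\le
4e\gamma_1^{-2}pTe^{pT}(3T)^m\exp\Bigl(-\frac{\gamma_1^2m^2}{48e\,pT}\Bigr).
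\]
It remains to take $m$th roots and to note that $48e<131$.
\end{proof}

\begin{theorem}\label{Tnec}
Assume (A3). Suppose that, for some actuator with $p$ forces, system
(\ref{plant})--(\ref{act}) is null-controllable from rest on $[0,T]$. Then, with
an absolute constant $C_*$,
\begin{equation}
\sup_{\eta>T}\chi(\eta)\le C_*\frac{pT^2}{\gamma^2},\qquad
\limsup_{\lambda\to\infty}\frac{N(\lambda)\log\lambda}{\lambda^2}
\le C_*\frac{pT^3}{\gamma^2}.  \label{nec}
\end{equation}
\end{theorem}

\begin{proof}
After a shift we may assume that $A\ge1$, that $G$ is bounded and holomorphic
for $\re s>-1$, and that (\ref{far}) holds for $\re s\ge0$. Below, $\lambda$ is
large and the constants $C$ do not depend on it.

\textbf{1. Reduction to $E_\lambda$.} Let $\Phi u=x(T)$ for $x^0=0$ and $z^0=0$.
The operator $\Phi$ is bounded, and its range contains $e^{-TA}X$. By the
closed graph theorem, $e^{-TA}=\Phi\mathcal U$ for some bounded linear operator
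$\mathcal U$. For $\phi\in E_\lambda$ put $u_\phi=\mathcal Ue^{TA}\phi$. Then
\begin{equation}
\Phi u_\phi=\phi,\qquad\|u_\phi\|_{L^1}\le\Gamma_1\|\phi\|,\qquad
\Gamma_1=Ce^{T\lambda}.  \label{uphi}
\end{equation}

By (A3), there is $\mathcal P:H\to E_\lambda$ with $\mathcal PD=I$ on
$E_\lambda$ and $\|\mathcal P\|\le C_0e^{C_0\sqrt\lambda}$. Define
\[
\mathcal Y(t)=\frac1{2\pi}\int_{\mathbb R}e^{i\xi t}D(i\xi+A)^{-1}BG(i\xi)\,d\xi,
\qquad f=(\partial_t+A)\mathcal P\mathcal Y .
\]
By (\ref{far}) and the Paley--Wiener theorem, $\mathcal Y$ is smooth and
vanishes for $t\le0$. By (\ref{gam}),
$\|\mathcal Y^{(j)}(t)\|\le C(2j+1)!\,\gamma^{-2j}$. Hence
\begin{equation}
\sup_t\|f^{(j)}(t)\|\le\Gamma_2\,(2j)!\,(\gamma/2)^{-2j},\qquad
\Gamma_2=C\lambda e^{C_0\sqrt\lambda}.  \label{fj}
\end{equation}

Let $v$ be the output of the actuator for the control $u_\phi$. Let $y$ solve
(\ref{plant}) with zero initial state and with the truncated input
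$v\mathbf 1_{[0,T]}$, and put $y=0$ for $t<0$. By (\ref{far}), the Fourier
transform of $Dy$ decreases rapidly, so $Dy\in C^\infty(\mathbb R;H)$. For
$t\le T$, causality gives $Dy=\mathcal Y*u_\phi$. For $t\ge T$ we have
$y(t)=e^{-(t-T)A}\phi\in E_\lambda$, so $\mathcal PDy=y$ there.

The smooth function $(\partial_t+A)\mathcal PDy$ thus equals $f*u_\phi$ for
$t\le T$ and vanishes for $t\ge T$. So $f*u_\phi$ is flat at $T$. Duhamel's
formula for $\mathcal PDy$ gives
\begin{equation}
\phi=\int_0^Te^{-(T-t)A}(f*u_\phi)(t)\,dt,\qquad\phi\in E_\lambda.  \label{duh}
\end{equation}
Define $W(s)$ on $E_\lambda$ by (\ref{W}), and put
\[
\Gamma=\Gamma_1\Gamma_2=e^{(T+o(1))\lambda},\qquad\Theta=524\,pT/\gamma^2 .
\]
By (\ref{uphi}), (\ref{fj}) and Lemma \ref{Ldet},
\begin{equation}
\sigma_m(W(s))\le C\Gamma e^{-m/\Theta},\qquad\re s\le1.  \label{sv}
\end{equation}

\textbf{2. Clusters.} Let $\eta>T$ and $\lambda=\mu+1$. Let $P$ be the spectral
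projection for the eigenvalues within $e^{-\eta\mu}$ of $\mu$, and suppose that
its rank $M$ is positive. For $\phi=P\phi$ and large $\mu$, (\ref{duh}) gives
\[
\|\phi-PW(-\mu)\phi\|\le T^2e^{-\eta\mu}\Gamma\|\phi\|\le\tfrac12\|\phi\| .
\]
Hence $\sigma_M(W(-\mu))\ge\frac12$. By (\ref{sv}), $M\le\Theta(T+o(1))\mu$.
This proves the first inequality in (\ref{nec}).

\textbf{3. A subspace on which $W$ varies slowly.} Put $R_\lambda=\lambda^{3/2}$,
$k=\lceil5TR_\lambda\rceil$ and
\[
E'=\Bigl\{\phi\in E_\lambda:\int_0^Tt^ju_\phi(t)\,dt=0\ \text{ for }0\le j<k\Bigr\}.
\]
Then $\dim E'\ge N(\lambda)-pk$. For $\phi\in E'$ and $|s|\le R_\lambda$,
\[
|\hat u_\phi(s)|\le\|u_\phi\|_{L^1}\sum_{j\ge k}\frac{(TR_\lambda)^j}{j!}
\le2^{-k}e^{2TR_\lambda}\|u_\phi\|_{L^1}\le e^{-TR_\lambda}\|u_\phi\|_{L^1}.
\]
Consider, for $0\le t\le T$, the function
\[
w(t)=\int_0^te^{s(t-r)}u_\phi(r)\,dr
=e^{st}\hat u_\phi(s)-\int_t^Te^{s(t-r)}u_\phi(r)\,dr .
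\]
The first expression for $\re s\le0$, and the second for $\re s>0$, show that
$|w|\le2\|u_\phi\|_{L^1}$. Since $W(s)\phi=\int_0^Tf(T-t)w(t)\,dt$, we get
$\|W(s)\phi\|\le2T\Gamma\|\phi\|$ for $|s|\le R_\lambda$. Write
$W(s)=\sum_jW_js^j$. Cauchy's inequality gives
\begin{equation}
\|W_j\phi\|\le2T\Gamma\lambda^{-3j/2}\|\phi\|,\qquad\phi\in E'.  \label{Wj}
\end{equation}

\textbf{4. Counting dimensions.} Put $q=\lceil4T\lambda/\log\lambda\rceil$ and
$\zeta=e^{2\pi i/q}$. On $E_\lambda$ define
\[
S=\sum_{l=0}^{q-1}Z_lW(\zeta^l),\qquad
Z_l=\frac1q\sum_{j=0}^{q-1}\zeta^{-jl}(-A)^j .
\]
Then $\|Z_l\|\le\lambda^{q-1}\le e^{4T\lambda}$. Summation over $l$ gives
$S=\sum_{j\ge0}(-A)^{j\bmod q}W_j$. On the other hand, (\ref{duh}) says that
$I=\sum_{j\ge0}(-A)^jW_j$. The two series agree for $j<q$. By (\ref{Wj}),
\[
\|(I-S)|_{E'}\|\le4T\Gamma\sum_{j\ge q}\lambda^{-j/2}
\le8T\Gamma e^{-2T\lambda}\longrightarrow0 .
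\]
Let $m=\lceil6\Theta T\lambda\rceil$. Replace each $W(\zeta^l)$ in $S$ by its
best approximation of rank less than $m$. We obtain an operator $S'$ of rank at
most $qm$. By (\ref{sv}),
\[
\|S-S'\|\le Cqe^{4T\lambda}\Gamma e^{-6T\lambda}\longrightarrow0 .
\]
So $S'$ is injective on $E'$ for large $\lambda$. Consequently
\[
N(\lambda)\le pk+qm=\bigl(24\Theta T^2+o(1)\bigr)\frac{\lambda^2}{\log\lambda},
\]
which is the second inequality in (\ref{nec}).
\end{proof}

\subsection{Controllability criterion}

\begin{theorem}\label{Tcrit}
Assume (A1)--(A3), and fix $p\ge1$.
\begin{enumerate}
\item Some actuator with $p$ forces makes system (\ref{plant})--(\ref{act})
exactly null-controllable on some interval if and only if (\ref{big}) holds.
\item For every $T>0$ some actuator with $p$ forces makes it exactly
null-controllable on $[0,T]$ if and only if (\ref{small}) holds.
\end{enumerate}
In both cases a delay line with one force is enough.
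\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{Tsuf}. Necessity follows from (\ref{nec}), where for
the second assertion we let $T\to0$.
\end{proof}

\section{Examples. Heat and Stokes equations driven by one scalar force}

Let $\Omega$ be a smooth compact connected Riemannian manifold of dimension
$d$, with smooth and possibly empty boundary. The closure of a smooth bounded
domain in $\mathbb R^d$ is an example. Let $\omega$ be a nonempty open subset of
its interior. Consider
\begin{equation}
y_t-\Delta y=\mathbf 1_\omega v,\qquad y|_{\partial\Omega}=0,\qquad
y(0)=y^0\in L^2(\Omega).  \label{heat}
\end{equation}
Here $X=L^2(\Omega)$, $U=L^2(\omega)$, $A=-\Delta$, and $B$ is extension by zero.
We use three known facts.

\begin{itemize}
\item For every nonempty open set $\omega'\subset\Omega$ there is $C_0$ with
$\|\phi\|_{L^2(\Omega)}\le C_0e^{C_0\sqrt\lambda}\|\phi\|_{L^2(\omega')}$ for all
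$\phi\in E_\lambda$ \cite{LR,JL}.
\item $N(\lambda)=c_\Omega\lambda^{d/2}+O(\lambda^{(d-1)/2})$ with $c_\Omega>0$;
see \cite{Se} and \cite[Section 17.5]{Ho}.
\item If the periodic billiard trajectories form a set of measure zero, then
$N(\lambda)=c_\Omega\lambda^{d/2}-c'_\Omega\lambda^{(d-1)/2}+o(\lambda^{(d-1)/2})$
\cite{Iv}.
\end{itemize}

\subsection{The critical dimension}

\begin{theorem}\label{Theat}
Let the plant be (\ref{heat}).
\begin{enumerate}
\item If $d\le3$, there are a delay line and a time $T$ such that the
interconnected system is exactly null-controllable on $[0,T]$.
\item If $d\le2$, or if $d=3$ and $\chi\equiv0$, such a delay line exists for
every $T>0$.
\end{enumerate}
Suppose in addition that $\omega$ is not dense in $\Omega$.
\begin{enumerate}
\setcounter{enumi}{2}
\item If $d=3$ and $\chi\not\equiv0$, then for every $p$ there is $T_p>0$ such
that no actuator with $p$ forces gives null-controllability from rest in a time
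$T<T_p$.
\item If $d\ge4$, no actuator with finitely many forces gives
null-controllability from rest in any time.
\end{enumerate}
\end{theorem}

\begin{proof}
The first fact gives (A1). The second gives
$N(\lambda+1)-N(\lambda)=O(\lambda^{(d-1)/2})$. For $d\le3$ we thus have (A2)
and $N(\lambda)=o(\lambda^2/\log\lambda)$. For $d\le2$ we also have
$\chi\equiv0$. Assertions 1 and 2 follow from Theorem \ref{Tsuf}.

If $\omega$ is not dense, choose a nonempty open set $\omega'$ at a distance
$d_0>0$ from $\omega$. Let $D$ be the restriction to $\omega'$. By the finite
propagation speed of waves, $D\cos(r\sqrt A)B=0$ for $0\le r<d_0$. Hence
\[
D(s+A)^{-1}B=\frac1{\sqrt s}\int_{d_0}^\infty e^{-r\sqrt s}D\cos(r\sqrt A)B\,dr,
\qquad\re s\ge1 .
\]
Since $\re\sqrt s\ge\sqrt{|s|/2}$, this proves (\ref{far}) with
$\gamma=d_0/\sqrt2$. Together with the first fact, it gives (A3).

If $\chi(\eta)>0$, the first inequality in (\ref{nec}) forces
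\[
T\ge\min\bigl\{\eta,\ \gamma\sqrt{\chi(\eta)/(C_*p)}\bigr\}.
\]
If $d\ge4$, then $N(\lambda)\log\lambda/\lambda^2\to\infty$, so the second
inequality in (\ref{nec}) fails for all $p$ and $T$.
\end{proof}

Both alternatives occur in dimension three. If the periodic billiard
trajectories have measure zero, as they do in a ball, the third fact gives
$N(\lambda+1)-N(\lambda)=o(\lambda)$. Then $\chi\equiv0$, and every time is
possible. On the sphere $S^3$ the eigenvalue $k(k+2)$ has multiplicity
$(k+1)^2$, so $\chi\equiv1$. If $\omega$ is not dense in $S^3$, the infimum of
the control times over all actuators with one force is therefore finite and
strictly positive.

\begin{remark}
The negative assertions need a restriction on $\omega$. If $B=I$, take
$\theta$ and $\tau$ as in Lemma \ref{Lker} and put
\[
Y(t)=\theta(t)\sum_ne^{-\sqrt{\lambda_n}}e^{2\pi int/\tau}e_n,\qquad K=Y'+AY .
\]
Then $K$ is smooth and $Y_K=Y$. Orthogonality on $[\tau,2\tau]$ gives
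(\ref{incl}) with $T_0=\ell$, in every dimension.
\end{remark}

\subsection{Heat equation driven by a string}

The actuator in the example of \cite{Sh} is the string
\begin{equation}
z_{tt}-z_{rr}=r\,u(t)\quad(0<r<\pi),\qquad z(t,0)=z(t,\pi)=0.  \label{string}
\end{equation}
We keep it and replace the rank-one link by
\begin{equation}
v(t)=\int_0^\pi z_t(t,r)c(r)\,dr,\qquad c\in C^\infty([0,\pi];L^2(\omega)).
\label{slink}
\end{equation}

\begin{theorem}
If $d\le3$, there is $c$ such that system (\ref{heat})--(\ref{slink}) is
null-controllable from rest on $[0,T]$ for all large $T$. If $d\le2$, or if
$d=3$ and $\chi\equiv0$, a single $c$ gives this property for all $T>0$.
\end{theorem}

\begin{proof}
For the first assertion take $K$ from Lemma \ref{Lker} with $\ell=1$. For the
second, let $K_j$ be given by that lemma for $\ell=T_0=2^{-j}$, $j\ge1$, and put
\[
K(t)=\sum_j\varepsilon_jK_j(t-2^{-j}).
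\]
Choose $\varepsilon_j>0$ so small that $K$ is smooth. Then
$Y_K(t)=\sum_j\varepsilon_jY_{K_j}(t-2^{-j})$, and the terms have disjoint
supports. By (\ref{resp}) and (\ref{incl}), the $j$th term gives
null-controllability from rest for every $T\ge2^{1-j}$.

In both cases only the values of $K$ on $[0,1]$ are used. It therefore suffices
to realize these values by the string. Add to $K$ a smooth function supported
in $(2,3)$ so that $\int_0^\pi K=0$, and put $c(r)=-K'(\pi-r)/\pi$. By
d'Alembert's formula, the free string with initial position $0$ and initial
velocity $r$ has velocity $r-\pi\mathbf 1_{\{r>\pi-t\}}$ for $0<t<\pi$. On this
interval the impulse response is
\[
\int_0^\pi rc(r)\,dr-\pi\int_{\pi-t}^\pi c(r)\,dr
=-\frac1\pi\int_0^\pi K+K(t)=K(t),
\]
as required.
\end{proof}

\subsection{The planar Stokes system}

Let $A$ be the Stokes operator with the no-slip condition in a smooth bounded
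domain of $\mathbb R^2$. Let $v$ be a body force supported in a nonempty open
subset. Assumption (A1) is proved in \cite{CL}. By \cite{Me},
$N(\lambda)/\lambda$ has a finite limit, so
$N(\lambda+1)-N(\lambda)=o(\lambda)$. Thus (A2) and (\ref{small}) hold. By
Theorem \ref{Tsuf}, for every $T>0$ one scalar force acting through a suitable
delay line makes the flow exactly null-controllable on $[0,T]$.

\section{Conclusion}

A dynamic actuator with a suitable link enlarges the class of parabolic plants
that one scalar force can bring to zero. Under (A1)--(A3), this class is
described exactly by $N(\lambda)=O(\lambda^2/\log\lambda)$, and finitely many
additional forces do not enlarge it further. For the heat equation controlled
from a non-dense open set, the largest admissible dimension rises from one to
three. The logarithm is what excludes dimension four.

The positive results concern links constructed for the given plant. They say
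nothing about a prescribed or a generic link. We have not computed the minimal
time on $S^3$. We also do not know whether $\chi\equiv0$ for every smooth
bounded domain in $\mathbb R^3$. This would follow from Ivrii's conjecture that
the periodic billiard trajectories of such a domain have measure zero.

\end{document}
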